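# Optimal Acceleration of Decentralized Federated Learning with Probabilistic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized federated learning (DFL) with probabilistic communication, each link is used in a round only with some probability. Let $1-\alpha$ be the mean-square spectral gap of the resulting gossip matrix and $\kappa$ the condition number of the loss. Static networks admit training in $O(\sqrt{\kappa/(1-\alpha)}\log(1/\varepsilon))$ rounds, whereas the accelerated guarantees for random links pay an additional factor, the square root of the largest effective resistance. We show that the minimum cut can replace this resistance. If links are sampled independently and every cut has at least $c\le 1$ active links in expectation, then $O(\sqrt{\kappa/(c(1-\alpha))}\log(1/\varepsilon))$ rounds suffice with exact gradients and arbitrary non-IID data. A lower bound for linear-span methods matches this up to an absolute constant. If the topology is resampled until it is connected, as in the CEDFL mechanism of Liu et al., the static rate is attained for every fixed policy. Each active link carries one vector per direction, and gradient noise adds a term of order $1/T$ after $T$ rounds.

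**Index Terms**—*Decentralized Federated Learning, Probabilistic Communication, Accelerated Gossip, Effective Resistance.*

## 1 Introduction

DFL trains a shared model through exchanges between neighboring workers. Since edge links have little bandwidth, it is attractive to use only a random subset of them in each round. Liu et al. [1] follow this approach in CEDFL: a coordinator assigns link probabilities and samples topologies until a connected one appears. For strongly convex losses, their main result (Theorem 2) states

$$\mathbb E\|\Omega^T-\boldsymbol w^*\|^2\le \alpha^T\|\Omega^0-\boldsymbol w^*\|^2+\frac{\alpha}{1-\alpha}\eta^2\varphi^2. \tag{1}$$

Here $\Omega^T$ collects the local models, $\boldsymbol w^*$ consists of copies of the optimum, $\eta$ is the learning rate and $\varphi^2$ bounds the gradient variance. As printed, (1) needs a correction, because the rate must depend on the loss (Section 2.4). We determine the best rate that can take its place.

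There are three obstacles. 1) **Non-IID data:** with a constant learning rate, plain model averaging is biased [2]. 2) **Changing topology:** Chebyshev acceleration [3] needs a fixed matrix, and no such acceleration is possible under adversarial changes [4]. 3) **Rare links:** a seldom-used link must be given a large weight, and momentum amplifies the resulting variance.

The closest work is accelerated randomized gossip [6], [7] and its primal version DADAO [8]. Their network factor is $\sqrt{\chi_1\chi_2}$, where $\chi_1$ is the inverse spectral gap of the mean Laplacian and $\chi_2$ is the largest effective resistance of a link. Even when every sampled topology is connected, this factor can be of order $(1-\alpha)^{-3/4}$. Table 1 compares the guarantees.

**TABLE 1:** Rounds per constant reduction of the error, with exact gradients.

| Schemes | General bound | Example of Section 3.1 |
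|---|---|---|
| Decentralized SGD [2] | $\kappa/(1-\alpha)$, down to a bias | $\kappa q^{-1}$, down to a bias |
| Time-varying methods [4], [5] | $\sqrt\kappa/(1-\alpha)$ | $\sqrt\kappa\,q^{-1}$ |
| Accelerated randomized gossip [6]–[8] | $\sqrt{\kappa\chi_1\chi_2}$ | $\sqrt\kappa\,q^{-3/4}$ |
| **This paper** | $\sqrt{\kappa/(c(1-\alpha))}$ | $\sqrt\kappa\,q^{-1/2}$ |

The earlier bounds are translated to our parameters: [4], [5] assume deterministic contraction, and [6]–[8] activate one link at a time.

Our contributions are the following.

- We give a mechanism with the last rate in Table 1. It converges to the exact optimum and covers the connectivity-conditioned sampling of CEDFL.
- We design an averaging protocol in which each link carries a prediction whose horizon is proportional to that link's effective resistance. Its analysis rests on a second-moment inequality for resistances.
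- We prove a matching lower bound in $\kappa$, $\alpha$ and $c$, with no logarithmic gap.

## 2 Preliminaries and Problem Formulation

Throughout, $C$ denotes absolute constants, which we do not optimize.

### 2.1 Network Model

There are $m\ge2$ workers. For a link $e=\{i,j\}$, let $b_e=\mathbf e_i-\mathbf e_j$, with an arbitrary orientation. The variable $z_e^t\in\{0,1\}$ indicates whether $e$ is active in round $t$, and $p_e=\mathbb Ez_e^t$. An active link carries one model-sized vector in each direction. Workers do not know future activations. The *cut parameter* is

$$c=\min\Big\{1,\ \min_{\emptyset\ne S\subsetneq[m]}\ \sum_{e\text{ leaving }S}p_e\Big\}.$$

If the sampled topology is always connected, then $c=1$.

### 2.2 Decentralized Federated Learning

Worker $i$ has a loss $f_i$, and the goal is the minimizer $\omega^*$ of $f=\frac1m\sum_if_i$. As in [1], a worker computes up to $\epsilon$ stochastic gradients per round. We write $\zeta^2=\frac1m\sum_i\|\nabla f_i(\omega^*)\|^2$ and place no restriction on this measure of heterogeneity.

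### 2.3 Look-Ahead DFL

For a probability vector $\pi$ and an array $x=(x_i)$ of local vectors, put

$$\bar x=\sum_i\pi_ix_i,\qquad x^\perp=(x_i-\bar x)_i,\qquad \|x\|_\pi^2=\sum_i\pi_i\|x_i\|^2 .$$

A *$(B,\tau)$-averaging protocol* has fixed weights $\pi_i\ge 1/(Bm)$. In $\tau$ rounds it maps any input $x$ to an output $x'$ such that, conditionally on the past,

$$\bar x'=\bar x\ \text{ surely},\qquad \mathbb E\|x'^\perp\|_\pi^2\le2^{-12}\|x^\perp\|_\pi^2. \tag{2}$$

Our mechanism, look-ahead DFL (LADFL), runs Algorithm 1 with the protocol of Section 3.2. Algorithm 1 combines known ingredients: exact diffusion [9], Nesterov momentum, batches tied to the gossip depth [10], and a multistage schedule [11].

**The Coordinator Side.** The coordinator sets $\eta=1/(2BL)$, $\theta=\sqrt{\eta\mu/2}$ and $K=\lceil2/\theta\rceil$, with $L,\mu$ as in Assumption 1 below. A *stage* consists of $K$ iterations of equal size. Given $T$ and an integer $n_0\ge1$, let $S\ge0$ be the largest integer with $6\cdot2^SKn_0\tau\le T$. The schedule has $2^S$ stages of size $n_0$, followed by one stage of each size $2n_0,4n_0,\dots,2^Sn_0$. It takes at most $T$ rounds. If no such $S$ exists, the initial models are returned.

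**The Worker Side.** Worker $i$ starts from $x_i=y_i=\omega_i^0$ and $r_i=0$. Its output $\omega_i^T$ is the last $x_i$.

> **Algorithm 1** Iteration of size $n$ at worker $i$
>
> 1. During $n\tau$ rounds, average $\epsilon n\tau$ stochastic gradients at $y_i$. Divide by $m\pi_i$ to obtain $g_i$, and set $\psi_i=y_i-\eta g_i$.
> 2. Run the averaging protocol $n$ times in succession, starting from $\psi_i+r_i$. Call the result $x_i^+$.
> 3. Set $r_i^+=x_i^+-\psi_i$ and $y_i^+=x_i^++\frac{1-\theta}{1+\theta}(x_i^+-x_i)$.

### 2.4 Convergence Analysis

**Assumption 1 (Losses).** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 2 (Gradient Noise).** Given the past, the stochastic gradients are independent and unbiased, with variance at most $\varphi^2$.

**Assumption 3 (Link Sampling).** The vectors $z^t$ are i.i.d., are independent of the data samples, and satisfy $\operatorname{Cov}(z^t)\preceq\operatorname{diag}(p)$.

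**Assumption 4 (Gossip Matrix).** There is a random symmetric matrix $\mathbf W$ with $\mathbf W\mathbf 1=\mathbf 1$ and $0\le W_{ij}\le z_{\{i,j\}}$ for $i\neq j$ such that

$$\alpha:=\max_{x\perp\mathbf 1,\ \|x\|=1}\mathbb E\|\mathbf Wx\|^2<1 .$$

**Lemma 1.** *The covariance condition of Assumption 3 holds for independent links with arbitrary probabilities. It also holds after conditioning on the topology being connected, with $p$ the conditional marginals.*

The proof is in Appendix A.

**Theorem 2.** *Under Assumptions 1–4, for all integers $T,n_0\ge1$, LADFL satisfies*

$$\frac1m\sum_{i=1}^m\mathbb E\|\omega_i^T-\omega^*\|^2\le C\Delta_0\exp\!\left(-\frac{T}{Cn_0}\sqrt{\frac{c(1-\alpha)}{\kappa}}\right)+\frac{C\varphi^2}{\mu^2\epsilon T}\Big(\frac1m+2^{-n_0}\Big), \tag{3}$$

*where $\Delta_0=\kappa\max_i\|\omega_i^0-\omega^*\|^2+\zeta^2/(\mu L)$. For connectivity-conditioned sampling, $c=1$.*

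The theorem follows from Lemma 3 and Theorem 5 below. With $n_0=1$, the exponent is optimal up to a constant by Theorem 6. With $n_0=\lceil\log_2m\rceil$, the noise term has the centralized order $\varphi^2/(\mu^2m\epsilon T)$, at the price of a factor $\log m$ in the exponent.

**Discussion.** The dependence on the loss cannot be omitted as it is in (1). Take two workers with loss $\mu\omega^2/2$, one exact gradient step per round and exact averaging, so that $\alpha=0$. From $\omega_1^0=\omega_2^0=1$ with $\eta=1/(2\mu)$, CEDFL produces the models $2^{-T}$, while the right side of (1) is zero. We therefore measure progress against the bounds in Table 1.

### 2.5 Problem Formulation

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 1 with any $(B,\tau)$-averaging protocol satisfies (3) with $1/\tau$ in place of $\sqrt{c(1-\alpha)}$ and with constants depending only on $B$.*

The proof is in Appendix B. It remains to achieve (2) with $B=O(1)$ and $\tau=O(1/\sqrt{c(1-\alpha)})$.

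## 3 Algorithm Design

### 3.1 Motivation for Algorithm Design

Let $q$ be small and $m\ge1/q$. Connect the workers by a ring that is always active, and activate every other pair independently with probability $q/m$. Give each active link weight $1/8$, and put $\bar{\mathbf L}=\mathbf I-\mathbb E\mathbf W$.

For independent links of weight $1/8$ and expected degrees at most $3$, expanding the square gives

$$\mathbf I-2\bar{\mathbf L}\preceq\mathbb E\mathbf W^2\preceq(\mathbf I-\bar{\mathbf L})^2+\tfrac14\bar{\mathbf L}\preceq\mathbf I-\bar{\mathbf L}. \tag{4}$$

Hence $c=1$ and $1-\alpha\asymp\lambda_2(\bar{\mathbf L})\asymp q$. A tent function on the ring with height $1$ and width of order $q^{-1/2}$ has energy $O(\sqrt q)$. The long links therefore have resistance $\Omega(q^{-1/2})$, and $\sqrt{\chi_1\chi_2}=\Omega(q^{-3/4})$.

The methods of [6]–[8] slow every worker down according to the worst link. We instead let a link of conductance $a_e$ and resistance $R_e$ add inertia of order $a_e(1+R_e^2)$ to its own two endpoints. The next lemma shows that this inertia is small on average.

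**Lemma 4.** *Let $\mathbf L=\sum_ea_eb_eb_e^\top$ be a weighted Laplacian on $m$ vertices whose cuts all have weight at least $c_0>0$. Let $R_e=b_e^\top\mathbf L^+b_e$, and let $R_*$ be the largest resistance between two vertices. Then*

$$\sum_ea_eR_e^2\le\frac{4(m-1)}{c_0},\qquad R_*\le\frac8{\sqrt{c_0\lambda_2(\mathbf L)}}, \tag{5}$$

*and for every $x\in\mathbb R^m$,*

$$\sum_{e=\{i,j\}}a_eR_e^2(x_i^2+x_j^2)\le342\Big(\frac{\|x\|^2}{c_0}+R_*^2\,x^\top\mathbf Lx\Big). \tag{6}$$

The proof is in Appendix C.

### 3.2 Algorithm Description

We use the fractional form of the Nash-Williams–Tutte theorem [20]. If all cuts have weight at least $c_0$ under weights $w_e$, there is a random spanning tree $\mathcal T$ with

$$\Pr[e\in\mathcal T]\le2w_e/c_0. \tag{7}$$

The coordinator applies this to $w=p$ and $c_0=c$, and sets

$$a_e=\tfrac12\mathbb EW_{ij}+\tfrac c4\Pr[e\in\mathcal T]\le p_e,\qquad \mathbf L=\sum_ea_eb_eb_e^\top .$$

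The tree serves only to define these numbers. Let the *horizon* $h_e$ be the least power of two that is at least $\max\{2,10R_e\}$, and let $h_*=\max_eh_e$. Define the masses

$$M_{i,1}=\frac1c,\qquad M_{i,h}=5h^2\sum_{e\ni i:\,h_e=h}a_e\quad(h=2,4,\dots,h_*),\qquad M_i=\sum_hM_{i,h},$$

and take $\pi_i\propto M_i$. Finally, put

$$\Lambda=\max\Big\{h_*^2,\ \max_{x\text{ nonconstant}}\frac{\sum_iM_i(x_i-\bar x)^2}{x^\top\mathbf Lx}\Big\},\qquad\tau=\lceil530\sqrt\Lambda\rceil .$$

These parameters depend only on the law of the links and of $\mathbf W$, and are computed once.

> **Algorithm 2** Look-ahead averaging at worker $i$, with input $x_i$
>
> Set $u_i=0$ and $v_{i,h}=x_i$ for $h=1,2,4,\dots,h_*$. For $t=0,\dots,\tau-1$:
>
> 1. Let $\hat v_i^t=\sum_hM_{i,h}v_{i,h}/M_i$.
> 2. On each active link $e\ni i$, send $u_i+h_ev_{i,h_e}$.
> 3. Let $F_i=\sum_{\text{active }e\ni i}\frac{a_e}{p_e}\,(\text{vector received on }e-\text{vector sent on }e)$.
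> 4. Define $d_i$ by $\sum_h\frac{M_{i,h}}h(d_i-v_{i,h})=F_i$.
> 5. Update $u_i\leftarrow u_i+d_i$ and $v_{i,h}\leftarrow v_{i,h}+(d_i-v_{i,h})/h$.
>
> Return $x_i'=\frac2{\tau(\tau+1)}\sum_{t<\tau}(\tau-t)\hat v_i^t$.

The buffer $v_{i,h}$ averages the recent increments of $u_i$ over about $h$ rounds. The message on link $e$ is thus a prediction of $u_i$ made $h_e$ rounds ahead.

**Theorem 5.** *Under Assumptions 3 and 4, Algorithm 2 is a $(B,\tau)$-averaging protocol with $B\le C$ and $\tau\le C/\sqrt{c(1-\alpha)}$. Each worker stores $O(\log\tau)$ vectors.*

The proof is in Appendix D.

**Remark (Adaptive Policies).** CEDFL may revise its probabilities during training. Suppose the conditional marginals $p_e^t$ stay above those of a fixed base policy and the covariance condition holds conditionally. Using $a_e/p_e^t$ in Step 3 then leaves the proof of Theorem 5 unchanged, with the $c$ and $\alpha$ of the base policy.

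For arbitrary revisions with conditional contraction factor $\alpha$, running $\lceil9/(1-\alpha)\rceil$ plain gossip steps achieves (2) with $B=1$. Lemma 3 then gives (3) with $1-\alpha$ in place of $\sqrt{c(1-\alpha)}$. In that generality, acceleration in the gap is ruled out by [4].

## 4 Performance Evaluation

Our evaluation is analytical; we report no experiments.

### 4.1 Comparison with Benchmarks

The proof of Theorem 5 uses $\alpha$ only through $\lambda_2(\bar{\mathbf L})\ge(1-\alpha)/2$ and $\bar{\mathbf L}\preceq2\mathbf I$. It therefore gives $\tau=O(\sqrt{\chi_1/c})$ with $\chi_1=1/\lambda_2(\bar{\mathbf L})$. A link crossing a minimum cut has resistance at least $1/c$ in $\bar{\mathbf L}$, so $\chi_2\ge1/c$. Our network factor is thus never of larger order than $\sqrt{\chi_1\chi_2}$. In the example of Section 3.1 it is smaller by a factor of order $q^{-1/4}$.

### 4.2 Lower Bound

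In a *linear-span method*, all workers start from zero. A worker may form linear combinations of the vectors it holds, evaluate its gradient at them, and send them across active links, one hop per round. Message size and local computation are unrestricted.

**Theorem 6.** *Let $c\in(0,1]$, $n\ge1$ and $\kappa\ge2$. Consider a path of $3n$ workers whose links are independently active with probability $c$ and have weight $1/8$. Its cut parameter is $c$, and $1-\alpha\asymp c/n^2$. There are quadratic losses on $\ell_2$ satisfying Assumption 1 such that every linear-span method with exact gradients has, for all $i$ and $T$,*

$$\mathbb E\|\omega_i^T-\omega^*\|^2\ge e^{-5}\exp\!\left(-CT\sqrt{\frac{c(1-\alpha)}\kappa}\right)\|\omega^*\|^2 .$$

The proof, in Appendix E, adapts the construction of Scaman et al. [3] to random links. Testing $\bar{\mathbf L}$ on the indicator of a minimum cut shows that every policy has $1-\alpha\le4c$. These paths therefore realize every feasible pair $(c,1-\alpha)$ up to constants. The optimality is in the worst case over policies with given parameters, and a particular network may admit a faster method.

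## 5 Related Works

The optimal rate on static networks is due to Scaman et al. [3], and Sun and Yuan [10] obtain a stochastic counterpart up to logarithms. On changing networks, acceleration is known given a persistent connected subgraph [12], Markovian changes with small fluctuations [13], or slowly varying gossip operators [14]. We need none of these conditions, but we use the law of the links. The treatment of inexact gradients in Appendix B follows Li and Lin [5].

Momentum with several buffers appears in [15]. Yarotsky and Velikanov [16] and Yarotsky [17] study memory under multiplicative noise, and we use their principle that the total noise feedback must be less than one. Their memory coefficients are shared by all coordinates, while ours depend on the worker and the link.

Large cuts do not force small resistances, a difficulty familiar from thin trees [18]. Lemma 4 shows that they do control a second moment. The sum in (5) also occurs in work on the tau constant of metrized graphs [23], but we have not found our bound on it, or (6), in the literature. The proof uses classical tools: the star–mesh transformation and Foster's identity (see [21]), a Caccioppoli estimate, and Maz'ya's truncation [22].

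## 6 Conclusion

Under probabilistic communication with a fixed policy, the optimal worst-case exponent for strongly convex DFL by linear-span methods is of order $\sqrt{c(1-\alpha)/\kappa}$. With connectivity-conditioned sampling, this is the exponent of a static network with the same gap. We leave open whether it can be attained without knowing the law of the links.

## Appendix A: Proof of Lemma 1

For independent links the covariance is $\operatorname{diag}(p_e(1-p_e))$.

For the conditioned law, delete the links of probability zero. By continuity, we may assume that the remaining sampling probabilities $P_e$ lie in $(0,1)$. A connected spanning edge set $A$ then has probability proportional to $\prod_{e\in A}w_e$, where $w_e=P_e/(1-P_e)$.

Brändén and Huh [19, Section 4.3 and Theorem 2.30] prove that, for a matroid on $E$ and $0<q\le1$, the polynomial

$$\sum_{A\subseteq E}q^{-\operatorname{rk}A}\,w_0^{|E|-|A|}\prod_{e\in A}w_e$$

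is Lorentzian, and hence log-concave on the positive orthant. Take the graphic matroid, set $w_0=1$, multiply by $q^{m-1}$ and let $q\to0$. Only connected spanning sets survive. Thus $s\mapsto\mathbb E\prod_es_e^{z_e}$ is log-concave. The Hessian of its logarithm at $s=\mathbf 1$ is $\operatorname{Cov}(z)-\operatorname{diag}(p)$, which is therefore negative semidefinite. ∎

## Appendix B: Proof of Lemma 3

The functions $\tilde f_i=f_i/(m\pi_i)$ are convex and $\tilde L$-smooth with $\tilde L=BL=1/(2\eta)$, and $f=\sum_i\pi_i\tilde f_i$. Write $G(y)=(\nabla\tilde f_i(y_i))_i$, identifying a single vector with a constant array.

Fix an iteration of size $n$ and condition on its starting state. Then $g=G(y)+\xi$, where

$$\mathbb E\xi=0,\qquad \mathbb E\|\bar\xi\|^2\le s^2/m,\qquad\mathbb E\|\xi\|_\pi^2\le Bs^2,\qquad s^2=\varphi^2/(\epsilon n\tau).$$

By (2) and induction, $\bar r=0$ and $\bar x^+=\bar y-\eta\bar g$. Put

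$$X=\|x^\perp\|_\pi^2,\qquad Y=\|y^\perp\|_\pi^2,\qquad Z=\|(r-\eta G(\bar x))^\perp\|_\pi^2,$$

$$A=\eta^2\|G(y)-G(\bar x)\|_\pi^2,\qquad N=\eta^2\mathbb E\|\bar g\|^2 .$$

*Step 1: the average.* Let $\ell(w)=\sum_i\pi_i[\tilde f_i(y_i)+\langle\nabla\tilde f_i(y_i),w-y_i\rangle]$. Smoothness and convexity give

$$0\le f(w)-\ell(w)\le\tfrac{\tilde L}2(\|w-\bar y\|^2+Y),\qquad\eta\big(f(\bar x)-\ell(\bar x)\big)\ge A. \tag{8}$$

The function $f-\ell$ is nonnegative and $\mu$-strongly convex. Evaluating it at the midpoint of $\bar y$ and $\omega^*$ yields

$$\ell(\omega^*)+\tfrac\mu4\|\bar y-\omega^*\|^2\le f(\omega^*)+\tfrac{\tilde L}2Y. \tag{9}$$

Let $\bar z=\bar y+(\bar y-\bar x)/\theta$. The updates give

$$\bar z^+=(1-\theta)\bar z+\theta\bar y-\tfrac\eta\theta\bar g,\qquad (1-\theta)\bar z+\theta\bar y=\frac{\bar y-(1-\theta)\bar x}\theta .$$

Using $\theta^2=\eta\mu/2$, convexity of the squared norm, and (8), we obtain

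$$\tfrac\mu4\mathbb E\|\bar z^+-\omega^*\|^2\le\tfrac\mu4\big[(1-\theta)\|\bar z-\omega^*\|^2+\theta\|\bar y-\omega^*\|^2\big]+(1-\theta)\ell(\bar x)+\theta\ell(\omega^*)-\ell(\bar y)+\tfrac N{2\eta},$$

$$\mathbb Ef(\bar x^+)\le\ell(\bar y)-\eta\|\mathbb E\bar g\|^2+\tfrac{N+Y}{4\eta}.$$

Define $U=\eta[f(\bar x)-f(\omega^*)+\frac\mu4\|\bar z-\omega^*\|^2]$. Add the last two inequalities and use (8), (9), $\theta\le\frac12$ and $\eta^2\|\mathbb E\bar g\|^2\ge N-\eta^2s^2/m$. This gives

$$\mathbb EU^+\le(1-\theta)U-\tfrac12A-\tfrac14N+\tfrac38Y+\eta^2s^2/m .$$

*Step 2: disagreement.* Put $\delta=2^{-12n_0}$ and $\nu=B\eta^2s^2$. We have

$$\psi+r=y+(r-\eta G(\bar x))-\eta(G(y)-G(\bar x))-\eta\xi,$$

$$r^+-\eta G(\bar x^+)=x^+-y+\eta(G(y)-G(\bar x^+))+\eta\xi .$$

Also $\eta^2\mathbb E\|G(y)-G(\bar x^+)\|_\pi^2\le(Y+N)/4$. Together with (2) and the update of $y$, these give

$$\mathbb EX^+\le3\delta(Y+Z+A)+\delta\nu,\qquad\mathbb EZ^+\le4\mathbb EX^++5Y+N+4\nu,\qquad Y^+\le6X^++3X .$$

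Let $\Psi=U+Y+6X+80\delta Z$. In the resulting bound on $\mathbb E\Psi^+$, the coefficient of $\mathbb EX^+$ is at most $13$. After substituting for it, the coefficients of $A$ and $N$ are negative. Those of $Y$, $X$ and $Z$ are at most $\frac38+439\delta\le\frac12$, $3$ and $39\delta$. Hence

$$\mathbb E\Psi^+\le(1-\theta)\Psi+\eta^2s^2(1/m+333B\delta).$$

*Step 3: the schedule.* Put $J=\eta^2\varphi^2(1/m+333B\delta)/(\theta\epsilon n_0\tau)$. Since $(1-\theta)^K\le\frac14$, the first $2^S$ stages leave $\mathbb E\Psi\le4^{-2^S}\Psi^0+J$. The stage of size $2^jn_0$ divides the bound by $4$ and adds at most $2^{-j}J$. At the end,

$$\mathbb E\Psi\le4^{-2^S}\Psi^0+2^{1-S}J .$$

Strong convexity gives $\frac1m\sum_i\|x_i-\omega^*\|^2\le B(X+U/\theta^2)\le B\Psi/\theta^2$. Smoothness gives $\Psi^0/\theta^2=O(\Delta_0)$, with a constant depending on $B$. The claim follows from $2^S>T/(12Kn_0\tau)$, $K\le3/\theta$, $\theta=(4B\kappa)^{-1/2}$ and $\eta^2/\theta^4=4/\mu^2$. If $S$ does not exist, the first term of the claimed bound already dominates the initial error. ∎

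## Appendix C: Proof of Lemma 4

*Step 1: the second moment.* Put $\phi_i=(\mathbf L^+)^{1/2}\mathbf e_i$, so that $R_{ij}=\|\phi_i-\phi_j\|^2$. Fix a vertex $v$ of weighted degree $d$. Let $I$ be a neighbor drawn with probabilities $a_{vi}/d$, and put $Z=\phi_I-\mathbb E\phi_I$ and $r=\mathbb E\|Z\|^2$.

The vector $\phi_v-\mathbb E\phi_I=\mathbf L^{1/2}\mathbf e_v/d$ has squared norm $1/d$. It is orthogonal to $\phi_i-\phi_j$ whenever $i,j\ne v$. Therefore

$$R_{vI}=\|Z\|^2+1/d,\qquad R_{vw}\ge1/d\quad\text{for all }w\ne v .$$

The star–mesh transformation deletes $v$ and adds conductance $a_{vi}a_{vj}/d$ to each pair $\{i,j\}$ of its neighbors. It preserves all resistances between the remaining vertices. If $Z'$ is an independent copy of $Z$, the sum $\sum_ea_eR_e^2$ decreases by

$$d\,\mathbb E(\|Z\|^2+1/d)^2-\tfrac d2\,\mathbb E\|Z-Z'\|^4 .$$

Since $\mathbb EZ=0$, we have $\frac12\mathbb E\|Z-Z'\|^4=\mathbb E\|Z\|^4+r^2+2\mathbb E\langle Z,Z'\rangle^2$. The decrease is thus at most

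$$1/d+2r-dr^2\le2/d\le2R_{vw}\qquad\text{for any remaining }w .$$

Given a spanning tree $\mathcal T$, eliminate its leaves one at a time, taking $w$ to be the tree neighbor of the leaf. This gives $\sum_ea_eR_e^2\le2\sum_{e\in\mathcal T}R_e$. Average over a random tree satisfying (7) for the weights $a$, and use Foster's identity $\sum_ea_eR_e=m-1$. The first part of (5) follows.

*Step 2: the largest resistance.* Let $x\perp\mathbf 1$. After relabeling and possibly changing its sign, assume $x_1\ge\dots\ge x_m$ and $x_1=\|x\|_\infty$. Each gap between consecutive values is crossed by links of total weight at least $c_0$, so

$$x^\top\mathbf Lx\ge c_0\sum_k(x_k-x_{k+1})^2 .$$

As $x_m\le0$, telescoping the squares of the positive parts and applying Cauchy–Schwarz gives

$$x_1^2\le2\|x\|\sqrt{x^\top\mathbf Lx/c_0}\le\frac{2\,x^\top\mathbf Lx}{\sqrt{c_0\lambda_2(\mathbf L)}} .$$

Since $R_{ij}=\max_x(x_i-x_j)^2/x^\top\mathbf Lx$, the second part of (5) follows.

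*Step 3: localization.* We claim that for $\psi\in[0,1]^m$ with support $U$,

$$\sum_ea_eR_e^2(\psi_i^2+\psi_j^2)\le16|U|/c_0+16R_*^2\,\psi^\top\mathbf L\psi. \tag{10}$$

If $U=[m]$, this follows from Step 1. Otherwise fix $o\notin U$, and equip the functions vanishing at $o$ with the inner product $x^\top\mathbf Ly$. Let $(g^k)$ be an orthonormal basis of the orthogonal complement of the functions supported in $U$. Splitting the squared norm of the functional $b_e$ between the two subspaces gives

$$R_e=R_e^U+D_e,\qquad D_e=\sum_k(b_e^\top g^k)^2 .$$

Here $R_e^U$ is the resistance after contracting the complement of $U$ to one vertex. Contraction does not decrease the minimum cut, so Step 1 gives $\sum_ea_e(R_e^U)^2\le4|U|/c_0$.

Each $g=g^k$ is orthogonal to the function $(\psi_i^2g_i)_i$. Written out, this says

$$\sum_ea_e(\psi_i^2+\psi_j^2)(g_i-g_j)^2=-\sum_ea_e(\psi_i^2-\psi_j^2)(g_i+g_j)(g_i-g_j).$$

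By Cauchy–Schwarz, the left side is at most $2\sum_ea_e(\psi_i-\psi_j)^2(g_i+g_j)^2$. Bessel's inequality gives $\sum_k(g_i^k)^2\le R_{io}\le R_*$. Summing over $k$ therefore yields

$$\sum_ea_e(\psi_i^2+\psi_j^2)D_e\le8R_*\,\psi^\top\mathbf L\psi .$$

Now (10) follows from $R_e^2\le2(R_e^U)^2+2R_*D_e$.

*Step 4: truncation.* For $k\in\mathbb Z$, let $\psi_i^k=\min\{1,(2^{-k}|x_i|-1)_+\}$, with support $U_k=\{i:|x_i|>2^k\}$. Then

$$x_i^2\le16\sum_k4^k(\psi_i^k)^2,\qquad\sum_k4^k|U_k|\le\tfrac43\|x\|^2,\qquad\sum_k4^k(\psi^k)^\top\mathbf L\psi^k\le x^\top\mathbf Lx .$$

The last inequality holds because $\sum_k2^k|\psi_i^k-\psi_j^k|=\big||x_i|-|x_j|\big|$. Apply (10) to $\psi^k$, multiply by $16\cdot4^k$ and sum to obtain (6). ∎

## Appendix D: Proof of Theorem 5

*Step 1: size of the parameters.* By Jensen's inequality, the spectrum of $\mathbf I-\mathbb E\mathbf W$ on $\mathbf 1^\perp$ lies in $[1-\sqrt\alpha,2]$. Hence $\lambda_2(\mathbf L)\ge(1-\alpha)/4$ and $\sum_{j\ne i}\mathbb EW_{ij}\le2$. A spanning tree crosses every cut, so all cuts of $\mathbf L$ have weight at least $c/4$.

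Root $\mathcal T$, and use $x_i^2+x_j^2\le3x_i^2+2(x_i-x_j)^2$ for a child $i$ with parent $j$. Each vertex is a child at most once, so

$$\sum_ea_e(x_i^2+x_j^2)\le2\|x\|^2+2x^\top\mathbf Lx .$$

Since $h_e\le\max\{2,20R_e\}$, Lemma 4 now gives

$$h_*^2\le\frac C{c(1-\alpha)},\qquad \sum_iM_ix_i^2\le\frac Cc\|x\|^2+\frac C{c(1-\alpha)}\,x^\top\mathbf Lx .$$

Taking $x=\mathbf 1$ gives $\sum_iM_i\le Cm/c$. As $M_i\ge1/c$, we obtain $B\le C$. Taking $x\perp\mathbf 1$ and using $\sum_iM_i(x_i-\bar x)^2\le\sum_iM_ix_i^2$ gives $\Lambda\le C/(c(1-\alpha))$. This proves the bounds on $\tau$ and on the memory.

It remains to prove (2), and we may treat one coordinate at a time. In each round $M_i\hat v_i$ increases by $F_i$, and $\sum_iF_i=0$. Hence $\bar x'=\bar x$. Adding a constant to the input adds it to the output, so assume $\bar x=0$.

*Step 2: the mean dynamics dissipate energy.* For a state $\sigma=(u,v)$, write $v_h=(v_{i,h})_i$ and $s_e=b_e^\top(u+h_ev_{h_e})$. The mean of $F$ is $-\sum_ea_es_eb_e$. Thus

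$$\sigma_{t+1}=\mathbf A\sigma_t+\mathbf B\xi_t,\qquad\xi_t=-\sum_e(z_e^t-p_e)\frac{a_e}{p_e}\,s_e(\sigma_t)\,b_e ,$$

where $\mathbf A$ is the linear update with $F$ replaced by its mean, and $\mathbf B$ gives the effect of an addition to $F$. Define the positive semidefinite quadratic forms

$$H(\sigma)=u^\top\mathbf Lu+\sum_ea_eh_e^2(b_e^\top v_{h_e})^2+\sum_{i,h}M_{i,h}v_{i,h}^2,\qquad N(\sigma)=\sum_ea_eh_es_e^2 .$$

They satisfy $N\le2h_*H$.

Consider one step of $\mathbf A$, and put $V_e=b_e^\top v_{h_e}$ and $Q_e=b_e^\top(d-v_{h_e})$. The first two terms of $H$ increase by

$$\sum_ea_e\big[2s_e(V_e+Q_e)-2h_eV_e^2+(V_e+Q_e)^2+Q_e^2\big].$$

By Step 4 of Algorithm 2 and the definition of the masses, the third term increases by

$$2d^\top F-\sum_{i,h}\frac{M_{i,h}}h\Big(2-\frac1h\Big)(d_i-v_{i,h})^2\le-2\sum_ea_es_e(V_e+Q_e)-\frac52\sum_ea_eh_eQ_e^2 .$$

Adding these and using $h_e\ge2$ gives

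$$H(\sigma)-H(\mathbf A\sigma)\ge\sum_ea_eh_e(V_e^2+Q_e^2).$$

In the same step $s_e$ increases by $V_e+2Q_e$, whose square is at most $5(V_e^2+Q_e^2)$. Therefore

$$N(\mathbf A\sigma-\sigma)\le5\big(H(\sigma)-H(\mathbf A\sigma)\big). \tag{11}$$

In particular, $\mathbf A$ does not increase $H$.

*Step 3: response to one perturbation.* For $\xi\perp\mathbf 1$, let $\rho$ be the state with $u=-\mathbf L^+\xi$ and $v=0$. At this state the mean of $F$ equals $\xi$. Hence $\mathbf B\xi=\mathbf A\rho-\rho$, and also $H(\rho)=\xi^\top\mathbf L^+\xi$. Summing (11) along the orbit of $\rho$ gives

$$\sum_{t\ge0}N(\mathbf A^t\mathbf B\xi)\le5\,\xi^\top\mathbf L^+\xi. \tag{12}$$

For every $k$, telescoping gives

$$H\Big(\sum_{t<k}\mathbf A^t\mathbf B\xi\Big)=H(\mathbf A^k\rho-\rho)\le4\,\xi^\top\mathbf L^+\xi. \tag{13}$$

*Step 4: total noise.* Apply Assumption 3 to each coordinate of $(\mathbf L^+)^{1/2}\xi_t$. Since $a_e\le p_e$ and $h_e\ge10R_e$,

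$$\mathbb E[\xi_t^\top\mathbf L^+\xi_t\mid\text{past}]\le\sum_e\frac{a_e^2}{p_e}R_es_e^2\le\frac{N(\sigma_t)}{10}. \tag{14}$$

The $\xi_k$ are martingale differences. Cross terms therefore vanish in expectation when a quadratic form is applied to

$$\sigma_t=\mathbf A^t\sigma_0+\sum_{k<t}\mathbf A^{t-1-k}\mathbf B\xi_k .$$

Put $H_0=H(\sigma_0)$ and $\mathcal N=\sum_{t<\tau}\mathbb EN(\sigma_t)$, which is finite. By (12) and (14), $\mathcal N\le2\tau h_*H_0+\mathcal N/2$, so $\mathcal N\le4\tau h_*H_0$.

Let $\Sigma=\sum_{t=1}^\tau(\sigma_t-\sigma_0)$. The value of $H$ at its deterministic part is at most $4\tau^2H_0$. By (13), (14) and $h_*\le\tau$,

$$\mathbb EH(\Sigma)\le4\tau^2H_0+\tfrac4{10}\mathcal N\le6\tau^2H_0 .$$

*Step 5: the output.* Define the linear map

$$w_i(\sigma)=u_i-\frac1{M_i}\sum_hhM_{i,h}v_{i,h}.$$

The updates give $w(\sigma_{t+1})-w(\sigma_t)=\hat v^t$, so $x'=2w(\Sigma)/(\tau(\tau+1))$. By Jensen's inequality and the definition of $\Lambda$, every state satisfies

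$$\sum_iM_i(w_i-\bar w)^2\le2\Lambda\,u^\top\mathbf Lu+2h_*^2\sum_{i,h}M_{i,h}v_{i,h}^2\le2\Lambda H(\sigma).$$

Finally, $H_0\le\frac75\sum_iM_ix_i^2$. Combining these bounds,

$$\mathbb E\|x'^\perp\|_\pi^2\le\frac4{\tau^4}\cdot2\Lambda\cdot6\tau^2\cdot\frac75\,\|x^\perp\|_\pi^2\le\frac{68\Lambda}{\tau^2}\|x^\perp\|_\pi^2\le2^{-12}\|x^\perp\|_\pi^2 .\qquad∎$$

## Appendix E: Proof of Theorem 6

By (4), $1-\alpha\asymp\lambda_2(\bar{\mathbf L})\asymp c/n^2$.

For $x\in\ell_2$, use the convention $x_0=1$. Every worker has the term $\frac\mu2\|x\|^2$. Workers $1,\dots,n$ also have

$$\frac{L-\mu}4\sum_{k\ge0\text{ even}}(x_k-x_{k+1})^2,$$

and workers $2n+1,\dots,3n$ have the same sum over odd $k$. All losses are $L$-smooth and $\mu$-strongly convex. The optimality equations give $\omega_k^*=e^{-sk}$, where $s>0$ solves $2\cosh s-2=6/(\kappa-1)$. In particular, $s^2\le6/(\kappa-1)$.

Place a marker at worker $n$ and let it shuttle between workers $n$ and $2n+1$. In each round it advances one hop if the link ahead of it is active. During its $k$-th traversal, two properties hold:

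- All coordinates beyond $k$ vanish in every stored vector.
- Coordinate $k$ vanishes at all workers strictly ahead of the marker.

Both follow by induction. Only the end group from which the marker departed can create coordinate $k$ from earlier coordinates. Only the opposite group can create coordinate $k+1$, and it needs coordinate $k$ to do so. That coordinate cannot overtake the marker.

The marker makes $cT$ moves in expectation, and a traversal takes $n+1$ moves. All outputs are therefore supported on the first $K$ coordinates, for a random $K$ with $\mathbb EK\le1+cT/n$. Their squared error is at least $e^{-2sK}\|\omega^*\|^2$. Jensen's inequality gives

$$\mathbb E\|\omega_i^T-\omega^*\|^2\ge e^{-2s}e^{-2scT/n}\|\omega^*\|^2 .$$

The theorem follows from $2s\le5$, $s\le\sqrt{12/\kappa}$ and $c/n\le C\sqrt{c(1-\alpha)}$. ∎
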